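# A SHORT PROOF OF MYOPIC OPTIMALITY IN A DISCOUNTED TWO-ARMED BANDIT WITH SWITCHING ARMS, ONE OF WHICH PAYS

Claude

*Autonomous unpublished manuscript*

We study the symmetric Poissonian two-armed bandit in which only one arm pays at any moment and the arms are exchanged at unobserved Poisson times. Donchev proved that the myopic policy maximizes the β-discounted reward and found the value function. We prove his theorem, for all positive values of the parameters, without the Bellman equation. One identity for the posterior variance shows that the myopic policy stochastically minimizes the waiting time for each reward. The value is then the sum of a geometric series.

**Key words:** Two-Armed Bandit, Switching Arms, Myopic Policy, Most Rapid Approach.

**AMS subject classifications:** 93E20, 90C40, 90B40.

## 1. Introduction

The optimality of myopic play in a symmetric Two-Armed Bandit (TAB) goes back to Feldman [5] in discrete time. The Poissonian case is treated by Presman and Sonin [7]. We are concerned with the Poissonian TAB whose matrix of intensities is

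$$\Lambda=\begin{pmatrix}\lambda&0\\0&\lambda\end{pmatrix},\qquad \lambda>0.$$

Thus only the left arm yields particles under hypothesis $H_1$, and only the right arm does under $H_2$. The hypotheses replace each other at the jumps of a hidden Poisson process of rate $a>0$. At time $t$, the controller gives a share $u_t$ of the input to the left arm and the rest to the right arm. Each observed particle brings a unit reward, discounted at rate $\beta>0$. If $x_t$ is the posterior probability of $H_1$, the myopic policy is $u_t=\varphi(x_t)$, where

$$\varphi(x)=\begin{cases}0,& x<\frac12,\\ \frac12,& x=\frac12,\\ 1,& x>\frac12.\end{cases}\tag{1}$$

Donchev and Yushkevich [4] showed that $\varphi$ is average optimal. Donchev [2] obtained its discounted optimality through a functional-differential equation, allowing also a sufficiently small intensity on the worse arm. In [3], he gave a direct proof for the matrix $\Lambda$, with an explicit value function. That proof, the simplest known to us, applies a verification theorem of Yushkevich [10]. It deduces the required Bellman inequality from the monotonicity of the candidate value function. Monotonicity in turn rests on a transcendental inequality and on a formula for the second derivative.

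Here we prove Theorem 3.1 of [3] without any of these steps. An observed particle reveals the paying arm, so the problem restarts, and it suffices to make each waiting time as short as possible. The cumulative hazard of the waiting time turns out to be an increasing functional of the posterior variance $x_t(1-x_t)$, in which the control does not otherwise appear. The myopic policy maximizes this variance at all times at once, because it drives $x_t$ to $\frac12$ at full speed and holds it there.

Eliminating the control in this way is the "most rapid approach" method of Miele [6] and of Spence and Starrett [8]. A single waiting period is a search for a target moving between two cells. Dobbie [1] maximized the probability of detection by a given time in that model, and Weber [9] proved that a threshold policy minimizes the expected cost. Our Lemma 4.1 concerns the symmetric case of Dobbie's problem, and we claim no priority for it. The formula for the value function and the evaluation of $X(\frac12)$ in Section 3 are Donchev's [3]. No result of these works is assumed below.

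Section 2 describes the process and reduces the problem to one waiting period. Section 3 computes the reward of $\varphi$ and states the theorem. Section 4 completes its proof.

## 2. The Process $\{x_t\}$. Reduction to One Waiting Period

Measuring time in units of $1/\lambda$ replaces $(\lambda,a,\beta)$ by $(1,a/\lambda,\beta/\lambda)$ and leaves all discounted rewards unchanged. **We therefore take $\lambda=1$.** To recover the formulas of [3], read $a/\lambda$ and $\beta/\lambda$ for $a$ and $\beta$.

The model is that of [3]. States $x$ and controls $u$ lie in $[0,1]$. Between observations of particles, $x_t$ moves with drift

$$b(x,u)=(1-2u)x(1-x)+a(1-2x).\tag{2}$$

A particle is observed at the left arm at rate $ux$, which sends the state to $1$. One is observed at the right arm at rate $(1-u)(1-x)$, which sends the state to $0$. The total rate

$$r(x,u)=ux+(1-u)(1-x)=\tfrac12\,[1+(1-2u)(1-2x)]\tag{3}$$

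is also the reward rate. A policy $\pi=\{u_t\}$ is a control process that is progressively measurable with respect to the observations. We put

$$v^\pi(x)=E^\pi_x\int_0^\infty e^{-\beta t}r(x_t,u_t)\,dt,\qquad v(x)=\sup_\pi v^\pi(x).\tag{4}$$

Let $\tau_n$ be the time at which the $n$th particle is observed, with $\tau_0=0$ and the convention $e^{-\infty}=0$. Since $r\le1$, we have $\tau_n\to\infty$ almost surely.

Fix the history up to a finite $\tau_n$. Nothing further is observed before $\tau_{n+1}$, so until then the control at time $\tau_n+t$ is a nonrandom Borel function $u(t)$. Given such a function and a starting point $y(0)\in[0,1]$, define the path $y$, the hazard rate $h$ and the survival function $S$ by

$$y'=b(y,u(t)),\qquad h(t)=r(y(t),u(t)),\qquad S(t)=\exp\Big(-\int_0^t h(s)\,ds\Big).\tag{5}$$

Paths are absolutely continuous, and differential relations in $t$ are understood to hold almost everywhere. For $y(0)=x_{\tau_n}$, the number $S(t)$ is the conditional probability that $\tau_{n+1}-\tau_n>t$.

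The conditional expected reward of this period, discounted to time $\tau_n$, is

$$\int_0^\infty e^{-\beta t}h(t)S(t)\,dt=1-\beta\int_0^\infty e^{-\beta t}S(t)\,dt.\tag{6}$$

As $hS=-S'$, this is also the conditional expectation of $e^{-\beta(\tau_{n+1}-\tau_n)}$. Summing over the periods, we get

$$v^\pi(x)=\sum_{n\ge1}E^\pi_x e^{-\beta\tau_n}.\tag{7}$$

An asterisk will mark the functions in Equation (5) that correspond to $\varphi$. Put

$$F(x)=b(x,1)=x^2-(1+2a)x+a.$$

Then $F(\frac12)=-\frac14$ and $F(1)=-a$, so $F<0$ on $[\frac12,1]$. From a point $x\ge\frac12$, the path $y^*$ follows $y'=F(y)$, with $h^*=y^*$, until it reaches $\frac12$ at a finite time $\sigma$. It then stays there, with $h^*=\frac12$. The case $x\le\frac12$ is the mirror image under the symmetry $(x,u)\mapsto(1-x,1-u)$ of the model.

Let $g(x)=E_x^\varphi e^{-\beta\tau_1}$. Then $g(x)=g(1-x)$, and $g<1$ by Equation (6).

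**Proposition 2.1:** *The reward of the myopic policy is*

$$v^\varphi(x)=\frac{g(x)}{1-g(1)}.\tag{8}$$

*If $S\ge S^*$ for every common starting point and every Borel control $u(\cdot)$, then $\varphi$ is optimal.*

**Proof:** Every period after the first starts from $0$ or $1$, and $g(0)=g(1)$. Conditioning successively on the histories up to $\tau_{n-1},\dots,\tau_1$ gives $E_x^\varphi e^{-\beta\tau_n}=g(x)g(1)^{n-1}$. If $S\ge S^*$, the quantity in Equation (6) is at most $g(y(0))$. The same conditioning then gives $E_x^\pi e^{-\beta\tau_n}\le g(x)g(1)^{n-1}$ for every $\pi$. Both claims follow from Equation (7). ∎

## 3. The Reward of the Myopic Policy

The roots of $F$ are $z_{1,2}=\frac12+a\pm\sqrt{\frac14+a^2}$, and $0<z_2<\frac12<1<z_1$. Set

$$c=\frac{z_2+\beta}{z_1-z_2},\qquad R=a+\beta+2a\beta+\beta^2,\qquad M=\frac{1+2\beta}{\sqrt a}\Big(\frac{z_1}{z_2}\Big)^{c+1/2},$$

$$X(x)=\Big(\frac{z_1-x}{z_1-1}\Big)^{c+1}\Big(\frac{x-z_2}{1-z_2}\Big)^{-c},\qquad \tfrac12\le x\le1.$$

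**Lemma 3.1:** *For $\frac12\le x\le1$,*

$$g(x)=\frac{M(a+\beta x)+\beta X(x)}{MR}.\tag{9}$$

**Proof:** Denote the right-hand side by $G(x)$. Logarithmic differentiation gives $FX'=(x+\beta)X$, and expansion gives $\beta F=(x+\beta)(a+\beta x)-Rx$. Hence

$$F(x)G'(x)-(x+\beta)G(x)=-x.\tag{10}$$

Next, the relation $z_1+z_2=1+2z_1z_2$ yields $(2z_1-1)(1-z_2)=z_1$ and $(1-2z_2)(z_1-1)=z_2$. Therefore

$$X(\tfrac12)=\sqrt{\frac{F(1/2)}{F(1)}}\,\left[\frac{(2z_1-1)(1-z_2)}{(1-2z_2)(z_1-1)}\right]^{c+1/2}=\frac{M}{2(1+2\beta)}.$$

Since $(1+2\beta)(a+\frac\beta2)+\frac\beta2=R$, it follows that

$$(\tfrac12+\beta)\,G(\tfrac12)=\tfrac12.\tag{11}$$

Using Equation (10) for $t<\sigma$ and Equation (11) for $t>\sigma$, we obtain

$$\frac{d}{dt}\Big[e^{-\beta t}S^*(t)\,G(y^*(t))\Big]=-e^{-\beta t}h^*(t)S^*(t).$$

Integration over $[0,\infty)$ gives $G(x)=g(x)$. ∎

Because $X(1)=1$ and $g(1)<1$, we have

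$$T:=\beta(2a+\beta)M-\beta=MR\,[1-g(1)]>0.$$

Equations (8) and (9) now say that $v^\varphi=V$, where

$$V(x)=V(1-x)=\frac{M(a+\beta x)+\beta X(x)}{T},\qquad \tfrac12\le x\le1.\tag{12}$$

This is the function given by Equations (39)–(41) of [3].

**Theorem 3.1 (Donchev [3]):** *For all $a>0$ and $\beta>0$, the policy $\varphi$ is optimal in problem* (4) *for every initial state $x\in[0,1]$, and the value function is $V$. The same holds for every $\lambda>0$, with $a/\lambda$ and $\beta/\lambda$ in place of $a$ and $\beta$ in the definition of $V$.*

## 4. The Main Inequality (Proof of Theorem 3.1)

We know that $v^\varphi=V$. By Proposition 2.1, only the following lemma remains to be proved.

**Lemma 4.1:** *For every common starting point $x\in[0,1]$, every Borel function $u:[0,\infty)\to[0,1]$ and every $t\ge0$, we have $S(t)\ge S^*(t)$.*

**Proof:** By symmetry, let $x\ge\frac12$. Put $m=y(1-y)$ and $m^*=y^*(1-y^*)$.

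Since $y'=b(y,u)\ge F(y)$, the comparison principle for scalar differential equations gives $y\ge y^*\ge\frac12$ on $[0,\sigma]$. After $\sigma$, the function $m^*$ equals $\frac14$, the largest possible value. Thus

$$m(t)\le m^*(t)\quad\text{for all }t\ge0.\tag{13}$$

By Equations (2) and (3), under any control,

$$m'=(1-2y)\,b(y,u)=(2h-1)m+a(1-4m).$$

This is a linear equation for $m$ with a bounded coefficient and constant term $a>0$. Hence $m(t)>0$ for $t>0$, and if $m(0)=0$, then $m(t)\sim at$ as $t\downarrow0$. Dividing by $m$, we obtain the key identity

$$2h=1+4a+(\ln m)'-\frac am.\tag{14}$$

Subtract it from the same identity for $h^*$ and integrate over $[\varepsilon,t]$, where $0<\varepsilon<t$:

$$2\int_\varepsilon^t(h^*-h)\,ds=\ln\frac{m^*(t)}{m(t)}+a\int_\varepsilon^t\Big(\frac1m-\frac1{m^*}\Big)ds-\ln\frac{m^*(\varepsilon)}{m(\varepsilon)}.$$

The first two terms on the right are nonnegative by (13). The last term tends to $0$ as $\varepsilon\downarrow0$, because either $m(0)=m^*(0)>0$, or both $m(\varepsilon)$ and $m^*(\varepsilon)$ are asymptotic to $a\varepsilon$. Hence $\int_0^t h\,ds\le\int_0^t h^*\,ds$. This proves the lemma and Theorem 3.1. ∎

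We close with two consequences, neither of which was used above.

**Remark 4.1:** *The function $V$ is continuously differentiable and solves the Bellman equation*

$$\beta V(x)=\max_{0\le u\le1}\big\{b(x,u)V'(x)+r(x,u)[1+V(1)-V(x)]\big\},$$

*with the maximum attained at $u=\varphi(x)$.*

Indeed, Equations (10) and (11) give $G'(\frac12)=0$, so $g\in C^1[0,1]$. Apply Lemma 4.1 to the control that equals a constant $u$ up to time $\delta$ and is myopic afterwards. This gives

$$\int_0^\delta e^{-\beta t}h(t)S(t)\,dt+e^{-\beta\delta}S(\delta)\,g(y(\delta))\le g(x),$$

with equality at $\delta=0$. Differentiating there, we get $bg'+r(1-g)\le\beta g$. For $u=\varphi(x)$ this is an equality, by Equations (10), (11) and symmetry. It remains to multiply by $1/[1-g(1)]=1+V(1)$.

**Remark 4.2:** *For every initial state and every $t$, the policy $\varphi$ stochastically maximizes the number of particles observed by time $t$.*

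To see this, let $H(t)=P_1^\varphi(\tau_1\le t)$ for real $t$, with $H(-\infty)=0$. By Lemma 4.1, $\varphi$ stochastically minimizes $\tau_1$, and for $n\ge1$,

$$P_x^\pi(\tau_{n+1}\le t)\le E_x^\pi H(t-\tau_n),$$

with equality for $\pi=\varphi$. Since $H$ is nondecreasing, induction shows that $\varphi$ stochastically minimizes every $\tau_n$, which is the claim. In particular, $\varphi$ is optimal on every finite horizon. It is therefore also average optimal, as was first proved in [4].
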